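# Exploring Event-Driven Programs with FIFO Mailboxes: Output-Polynomial for One Queue, but Not for Two Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event loops commonly serve their mailboxes in FIFO order. A partial order reduction for such programs should explore one execution per happens-before trace, ignoring the order of messages that do not conflict. We determine for how many FIFO handlers this can be done in time polynomial in the number $N$ of traces. We consider terminating, sequentially consistent programs whose threads and messages are deterministic and never block, and let $n$ bound program size and execution length.

For one FIFO handler and any number of other threads, we give an algorithm that runs the program exactly once per trace, in time $N^3\,\mathrm{poly}(n)$ and space $N\,\mathrm{poly}(n)$. Messages may branch and may post further messages. For two FIFO handlers, detecting an assertion violation is NP-hard even for loop-free programs with $O(n^2)$ traces, so no algorithm runs in time $\mathrm{poly}(n,N)$ unless P = NP. Consistency of a single trace has the same threshold: it is polynomial for one FIFO handler and NP-complete for two. The previous hardness proof used twelve handlers.

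## 1 Introduction

The threads of an event-driven program communicate through shared variables and by posting messages to *handlers*. A handler runs the messages in its mailbox one at a time. In user interfaces and phone applications, the mailbox is typically a FIFO queue.

Stateless model checking verifies a terminating program by running it under many schedules. Dynamic partial order reduction (DPOR) [5] groups executions into equivalence classes and aims to run one from each. If posts to the same mailbox count as conflicting, then $k$ unrelated messages from $k$ threads give $k!$ classes. The appropriate equivalence [1,12] records only program order, which event posted each message, and the order of conflicting memory accesses. Its classes are called *traces*, and this example has just one.

Event-DPOR, by Abdulla et al. [1], explores traces when mailboxes are multisets. It is proved optimal for messages that do not branch, and it relies on an NP-hard redundancy test. FIFO mailboxes are left there as future work. For FIFO mailboxes, checking the consistency of one trace was later shown NP-complete [3]. Both hardness results concern subroutines, which another algorithm might avoid. They leave open whether *any* method can explore the traces in time polynomial in their number.

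We answer this question for FIFO mailboxes. As in [1], programs terminate, memory is sequentially consistent, and code is deterministic and non-blocking.

- **One queue.** Our algorithm, FIFO-DPOR, finds all $N$ traces of a program with one handler and any number of normal threads. It runs the program once per trace and takes time $N^3\,\mathrm{poly}(n)$ (Theorem 2). Branching and nested posting are unrestricted.
- **Two queues.** Assertion checking is NP-hard for programs with two handlers and polynomially many traces (Theorem 3). The same holds with non-branching messages, with a single handler that serves two queues, and with a multiset as the second mailbox.
- **Consistency.** Consistency of a trace is polynomial for one handler and NP-complete for two (Theorem 4).

The upper bound is a complexity result. The algorithm stores the traces it finds, and it has not been implemented.

## 2 Related Work

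For programs without handlers, Optimal-DPOR [2] explores one execution per trace, and TruSt [10] does so in polynomial space. Jensen et al. [8] adapt DPOR to web applications. LAPOR [11] avoids ordering critical sections that do not conflict, but may explore executions that must be aborted.

Three works are closest to ours. We take the model and the equivalence from Event-DPOR [1], along with the idea of saturating happens-before by scheduling constraints. Maiya et al. [12] give a sound reduction for FIFO mailboxes that reorders posts selectively, without an optimality guarantee. Abdulla et al. [3] prove FIFO consistency NP-complete for twelve handlers and identify a tractable fragment without nested posting. To our knowledge, neither a $\mathrm{poly}(n,N)$ algorithm nor a lower bound excluding one was known for FIFO mailboxes.

Nguyen et al. [13] show that a subroutine of optimal DPOR is NP-hard. Herbreteau et al. [7] show that near-optimal reduction is hard for systems with blocking synchronization. In our lower bound no statement blocks.

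We use several established ideas. Output-polynomial time is the efficiency notion of [9]. Events are identified with their causal pasts, as in unfoldings [16]. Approaching a missing solution through known ones follows proximity search [4], and one subroutine uses backtracking with a feasibility test [15]. The division of a queue into levels is related to queue layouts of graphs [6].

## 3 Main Concepts and Challenges

This section is informal.

### 3.1 One Queue Behaves Like a Stack

A *fork of depth $j$* is a message, posted by a thread of its own, that starts two chains of $j$ messages. Each message in a chain posts the next. The ends of the two chains are the *leaves* of the fork.

Forks of equal depth cannot interleave their leaves, because their roots do not overlap and FIFO order is inherited along chains. A shallower fork, however, can be posted between the two branches of a deeper one. Its leaves then run between those of the deeper fork. Thus leaves nest like interrupts with priorities. We show that this describes any one round of a single queue.

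### 3.2 Challenges for Race Reversal

Take two forks of each depth $1,\dots,d$, and suppose that every second leaf depends on the first event of a race. Event-DPOR reverses a race by listing the maximal executions that avoid everything depending on that event. Here there are at least $2^d$ of them: at each depth, one can keep the first leaf of either fork, but not of both.

FIFO-DPOR instead combines *two* known traces. One supplies the part of a missing trace constructed so far, and the other supplies the surrounding events. The main step of the proof shows that the first part can always be named by at most four pointers, however deep the nesting.

### 3.3 Hiding a Permutation in Two Queues

With two queues, chains of messages can be shuffled into any order without accessing memory. The program can then test this order by sequences of checks that fall silent at their first failure. A trace reveals only where each sequence failed. There are therefore few traces, although finding an order that passes all checks is NP-hard.

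## 4 Computation Model

### 4.1 Programs

A program has finitely many *normal threads* and *handlers*, which share variables under sequential consistency. A *process* is a normal thread or a posted message. Each process has private registers, and its next action is determined by its code and the values it has read.

An action is a read, a write, a post, or local. Read-modify-writes count as writes, and assertions are local. No action blocks. Without loss of generality, each message begins and ends with a local action. Executions obey the *queue discipline*: each handler runs its messages one at a time, in the order in which they were posted.

The parameter $n$ bounds the size of the program, the length of every execution, the size of values, and the time needed for one action.

### 4.2 Events, Happens-before Ordering, and Equivalence

Two accesses *conflict* if they concern the same variable and at least one is a write. The *happens-before* order of an execution is generated by:

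- the order within each process;
- the order between conflicting accesses;
- an edge from each post to the first event of the posted message.

An *event* consists of its name (a process and a position in it), its action, and the set of events that happen before it. The *trace* of an execution is its set of events. With this convention, being a happens-before prefix is set inclusion. We write ${\downarrow}X$ for $X$ together with all events that happen before a member of $X$. The *traces of a program* are those of its maximal executions, and $N$ is their number.

List a downward closed subset of a trace in an order that respects happens-before and the queue discipline. By determinism, the result is an execution with the same events.

## 5 The FIFO-DPOR Algorithm

We first explore an auxiliary model of nested tasks and then reduce one queue to it. The lemmas of this section are proved in Appendix A.

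### 5.1 Central Concepts

**Definition 1 (Nested system).** A *nested system* has a finite set $S$ of *steps*, a strict partial order $\lhd$ on $S$, and a partition of $S$ into $\lhd$-chains called *tasks*. Each task has an integer *rank*, shared by its steps.

In a sequence of steps, $x$ lies *inside* a task $T$ if $x\notin T$ and $x$ lies between two steps of $T$. A *schedule* is a linear extension of $\lhd$ in which every step inside a task has lower rank than that task.

Each step is either idle or belongs to a deterministic process, whose steps form a $\lhd$-chain. Executing such a step performs the next action of the process, or nothing if the process has terminated.

We assume that a schedule exists. We add a task of highest rank with two idle steps, $\bot$ and $\top$, which are $\lhd$-least and $\lhd$-greatest. The *interval* of a task extends from its first step to its last. A task is *open* after a prefix that contains some but not all of its steps.

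Events and traces are as in Section 4.2, except that events are named by steps and happens-before is generated by $\lhd$ and the conflict order. Two distinct events *clash* if they have the same step, or if they conflict and neither happens before the other. A *configuration* $C$ is a downward closed set of events without clashes. Its events may come from different traces. We write $\mathrm{st}(C)$ for its set of steps.

**Lemma 1.** If a schedule respects the happens-before order of a configuration $C$, then every prefix contained in $\mathrm{st}(C)$ produces only events of $C$.

**Lemma 2.** Given a relation $\Gamma$ on $S$, one can find a schedule extending $\Gamma$, or report that none exists, in polynomial time.

**Definition 2 (Closure).** For a partial order $\Gamma\supseteq\lhd$, let $\mathrm{cl}_\Gamma(T)$ be the least $\Gamma$-downward closed set that contains $T$ and contains every task of lower rank than $T$ that it meets.

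We write $\mathrm{cl}(T)$ when $\Gamma=\lhd$, and $\mathrm{cl}_G(T)$ when $\Gamma$ is the happens-before order of a trace $G$. Define $\mathrm{cl}^{\uparrow}(T)$ like $\mathrm{cl}(T)$, but with upward closure. Put $U(T)=\mathrm{cl}(T)\cap\mathrm{cl}^{\uparrow}(T)$. Let $\nu(w)$ count the pairs $(x,T)$ such that $x$ lies inside $T$ in $w$.

**Lemma 3.** Let $w$ be a schedule extending a partial order $\Gamma\supseteq\lhd$.

(a) No step of $\mathrm{cl}_\Gamma(T)$ comes after the last step of $T$.

(b) Move the steps that lie inside $T$ but outside $\mathrm{cl}_\Gamma(T)$ to just after $T$, keeping their order. The result is a schedule extending $\Gamma$. If any step moves, $\nu$ decreases.

The mirror images of (a) and (b) hold for $\mathrm{cl}^{\uparrow}(T)$.

Starting from any schedule, apply (b) with $\Gamma=\lhd$ and its mirror image until nothing moves. This gives, in polynomial time, a *reference schedule* $\rho$ in which the interval of each task $T$ is $U(T)$. By (a) and its mirror image:

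> **(R)** A step that lies inside a task in $\rho$ lies inside that task in every schedule.

For a step $f$, let $M(f)=U(T)$ if $f$ is the first step of its task $T$, and let $M(f)=\{f\}$ otherwise.

**Definition 3 (Descriptor).** A *descriptor* $\pi$ names two steps $f,g$ and selects a configuration $A_\pi(G)$ in each trace $G$. Below, steps stand for their events in $G$. There are two forms.

- $\pi=(f)$. Here $g=f$ and $A_\pi(G)={\downarrow}\{x: x\lhd f\}$.
- $\pi=(f,T',T,g)$, where $T$ is a task, $g\in\mathrm{cl}(T)$, and $T'$ is a task or $\emptyset$. With $\mathrm{cl}_G(\emptyset)=\emptyset$,
$$A_\pi(G)={\downarrow}\big(\{f\}\cup\mathrm{cl}_G(T')\cup\{x\in\mathrm{cl}(T): x\text{ precedes }g\text{ in }\rho\}\big).$$

In both forms, $A_\pi(G)$ contains all $\lhd$-predecessors of $g$. It therefore determines which access, if any, $g$ performs. Computing $A_\pi(G)$ inspects only the pasts of its own events, which gives:

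> **(I)** If a trace $G'$ contains $A_\pi(G)$, then $A_\pi(G')=A_\pi(G)$.

### 5.2 Exploring a Nested System

**Algorithm 1.** Start with $\mathcal K=\{\text{trace of }\rho\}$. As $\mathcal K$ grows, process each triple $(G,\pi,A)$ once, where $G\in\mathcal K$, $\pi$ is a descriptor, and $A=A_\pi(G')$ for some $G'\in\mathcal K$.

1. Let $C$ consist of $A$ and every $x\in G$ such that ${\downarrow}x$ has no step in $M(f)$ and no event clashing with an event of $A$.
2. Let $\Gamma$ consist of $\lhd$, the happens-before order of $C$, and all pairs $(x,y)$ with $x\in\mathrm{st}(A)\cup\{g\}$ and $y\notin\mathrm{st}(C)\cup\{g\}$.
3. If $g\in\mathrm{st}(C)$, produce one schedule extending $\Gamma$, if there is one.
4. Otherwise, add $(x,g)$ to $\Gamma$ for all $x\in\mathrm{st}(A)$. Let $B$ be the set of steps whose events in $C$ conflict with the access of $g$. For each $B'\subseteq B$ for which this is possible, produce one schedule extending $\Gamma$ in which the members of $B$ before $g$ are exactly $B'$.
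5. Add the traces of the produced schedules to $\mathcal K$.

The set $C$ is a configuration by construction. Line 4 places the members of $B$ before or after $g$ one at a time, and discards infeasible branches using Lemma 2. After one initial test, it takes polynomial time per schedule produced.

### 5.3 From One Queue to Nested Systems

Now let the program have one handler.

**Definition 4 (Levels).** For a trace $G$ of the program and $e\in G$, let $\lambda:G\to\{0,\dots,n\}$ be the pointwise greatest function satisfying:

- **(L1)** if $x$ happens before $y$, then $\lambda(x)\ge\lambda(y)$;
- **(L2)** if $x$ belongs to the message posted by $s$, then $\lambda(x)=\max(\lambda(s)-1,0)$;
- **(L3)** $\lambda(e)=0$.

Condition (L2) amounts to the two bounds $\lambda(x)\le\max(\lambda(s)-1,0)$ and $\lambda(s)\le\lambda(x)+1$. All constraints are thus monotone upper bounds. Starting from the constant $n$ and lowering values that violate a bound computes $\lambda$ in polynomial time.

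Let $K$ be the set of events of positive level. A message is *pending* if its post has level 1. A *$\lambda$-execution* is an execution $v_n\cdots v_1v_0$ such that:

- for $j\ge1$, $v_j$ lists the events of $G$ of level $j$;
- $v_0$ runs the normal threads and the pending messages to completion, and starts no other message.

The events of $v_0$ need not belong to $G$.

We encode these executions by a nested system $\mathcal S(G,e)$, which starts in the state reached after $K$.

- **Steps.** Each event of level $j\ge1$ that is not a post becomes an idle step of level $j$. Each normal thread and each pending message gets a chain of $n$ steps of level 0. These perform its actions after $K$, with posts treated as local actions.
- **Tasks.** The steps of a message of level $j$ form a task of rank $2j+1$. Each step of a normal thread at level $j$ is a singleton task of rank $2j$.
- **Order.** For $x\in K$, let $\varphi(x)$ be the first step of the posted message if $x$ is a post, and $x$ itself otherwise. The order $\lhd$ is generated by the chains of level 0 and by $\varphi(x)\lhd\varphi(y)$ whenever $x$ happens before $y$ and $\lambda(x)=\lambda(y)\ge1$.

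A schedule *translates* to $v_n\cdots v_1v_0$ as follows. For $j\ge 1$, order the events of level $j$ by the positions of their images under $\varphi$. Let $v_0$ be the sequence of actions performed at level 0.

**Lemma 4.** $\mathcal S(G,e)$ is a nested system with at least one schedule. The translations of its schedules are exactly the $\lambda$-executions. Two schedules have the same trace if and only if their translations do. A trace of the program contains at most one trace of a $\lambda$-execution.

**Algorithm 2 (FIFO-DPOR).** Store the trace of an arbitrary maximal execution. For each stored trace $G$ and each $e\in G$, run Algorithm 1 on $\mathcal S(G,e)$. Whenever it evaluates a schedule, extend the translation to a maximal execution by a fixed policy, and store the trace if it is new.

Before running such an execution, try to replay it from the behaviors of individual processes recorded in the stored traces. Run the program only if the replay needs an unrecorded behavior or ends in a trace that is not stored.

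## 6 Correctness and Optimality

**Theorem 1.** Algorithm 1 finds all $N'$ traces of a nested system, using $(N')^2\,\mathrm{poly}(|S|)$ operations and process actions.

**Theorem 2.** For every program of Section 4 with one handler and any number of normal threads, FIFO-DPOR finds all $N$ traces and runs the program exactly once per trace. It takes time $N^3\,\mathrm{poly}(n)$ and space $N\,\mathrm{poly}(n)$.

Both theorems are proved in Appendix C.

## 7 Complexity for Two Queues

Following [1], we call a message *non-branching* if it always performs the same sequence of shared accesses. A *multiset handler* may start any message in its mailbox.

**Theorem 3.** Deciding whether some execution violates an assertion is NP-hard for loop-free programs with Boolean variables, in each of the following classes:

(a) two FIFO handlers, one normal thread, and $N=O(n^2)$;

(b) one handler that may serve either of two FIFO queues, one normal thread, and $N=O(n^2)$;

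(c) two FIFO handlers, three normal threads, non-branching messages, and $N=O(n^2)$;

(d) one FIFO handler, one multiset handler, one normal thread, and $N=O(n^4)$.

Unless P = NP, these programs can neither be verified nor have their traces enumerated in time $\mathrm{poly}(n,N)$. A coarser equivalence does not help, since it has no more classes.

The *consistency problem* takes an acyclic graph whose vertices are partitioned into normal threads and complete messages. The graph includes the order of each process and specifies the handler and the posting event of each message. The question is whether some topological order obeys the queue discipline.

**Theorem 4.** Consistency is decidable in polynomial time for one FIFO handler and any number of normal threads. It is NP-complete for two FIFO handlers.

Both theorems are proved in Appendix B.

## 8 Concluding Remarks

For non-blocking programs with FIFO mailboxes, and assuming P ≠ NP, output-polynomial exploration is possible exactly when there is at most one handler. Branching and nested posting do not obstruct it for one handler. Forbidding branching in messages does not restore it for two.

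We leave open whether the cubic dependence on $N$ can be made linear, and whether output-polynomial time can be combined with polynomial space.

## References

1. P. A. Abdulla, M. F. Atig, F. M. Bønneland, S. Das, B. Jonsson, M. Lång, K. Sagonas. Tailoring stateless model checking for event-driven multi-threaded programs. ATVA 2023. arXiv:2307.15930.
2. P. A. Abdulla, S. Aronis, B. Jonsson, K. Sagonas. Optimal dynamic partial order reduction. POPL 2014.
3. P. A. Abdulla, M. F. Atig, R. Govind, S. Grahn, R. S. Thinniyam. Checking consistency of event-driven traces. arXiv:2508.07855, 2025.
4. A. Conte, T. Uno. New polynomial delay bounds for maximal subgraph enumeration by proximity search. STOC 2019.
5. C. Flanagan, P. Godefroid. Dynamic partial-order reduction for model checking software. POPL 2005.
6. L. S. Heath, A. L. Rosenberg. Laying out graphs using queues. SIAM J. Comput. 21(5), 1992.
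7. F. Herbreteau, S. Larroze-Jardiné, I. Walukiewicz. Partial-order reduction is hard. CONCUR 2025.
8. C. S. Jensen, A. Møller, V. Raychev, D. Dimitrov, M. Vechev. Stateless model checking of event-driven applications. OOPSLA 2015.
9. D. S. Johnson, M. Yannakakis, C. H. Papadimitriou. On generating all maximal independent sets. Inf. Process. Lett. 27(3), 1988.
10. M. Kokologiannakis, I. Marmanis, V. Gladstein, V. Vafeiadis. Truly stateless, optimal dynamic partial order reduction. POPL 2022.
11. M. Kokologiannakis, A. Raad, V. Vafeiadis. Effective lock handling in stateless model checking. OOPSLA 2019.
12. P. Maiya, R. Gupta, A. Kanade, R. Majumdar. A partial order reduction technique for event-driven multi-threaded programs. arXiv:1511.03213. Conference version in TACAS 2016.
13. H. T. T. Nguyen, C. Rodríguez, M. Sousa, C. Coti, L. Petrucci. Quasi-optimal partial order reduction. CAV 2018.
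14. J. Opatrny. Total ordering problem. SIAM J. Comput. 8(1), 1979.
15. R. C. Read, R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. Networks 5(3), 1975.
16. C. Rodríguez, M. Sousa, S. Sharma, D. Kroening. Unfolding-based partial order reduction. CONCUR 2015.

## A Details of the Auxiliary Constructions

### A.1 Proof of Lemma 1

We use induction along the prefix. Consider the step of an event $x\in C$. All events that happen before $x$ have been produced, so the step performs the same kind of action on the same variable. Every conflicting access produced so far happens before $x$, since it would otherwise clash with $x$. The step therefore has the same predecessors as $x$ and reads the same value. It produces $x$. ∎

### A.2 Proof of Lemma 2

Close $\Gamma\cup\lhd$ under transitivity and the following rule: if $y\notin T$ precedes a step of $T$ and has rank at least that of $T$, then $y$ precedes the first step of $T$. Every schedule extending $\Gamma$ respects the result. If the result is cyclic, there is no such schedule.

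Otherwise, list the steps greedily. We maintain that each listed step follows all its predecessors and has lower rank than every other task open at that point.

If no task is open, append any minimal unlisted step. Otherwise, let $T$ be the open task of least rank and $x$ its next step. Choose a minimal unlisted step $y$ that precedes or equals $x$.

- If $y\in T$, then $y=x$, which can be appended.
- If $y\notin T$, then $y$ has lower rank than $T$, or the rule would have placed it before the first step of $T$. So $y$ can be appended.

The construction never gets stuck and ends with a schedule. ∎

### A.3 Proof of Lemma 3

If one step of a task $R$ lies inside $T$, then all steps of $R$ do. Otherwise a step of $T$ would lie inside $R$, and each task would have lower rank than the other.

(a) The prefix ending with the last step of $T$ is downward closed and contains $T$. No task of lower rank is open after it. Hence it contains $\mathrm{cl}_\Gamma(T)$.

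(b) The move respects $\Gamma$ because $\mathrm{cl}_\Gamma(T)$ is downward closed. A task inside $T$ moves entirely or not at all, so its new interval is a subsequence of its old one. The interval of $T$ loses the moved steps. All other intervals keep their steps. Thus no new pair is counted by $\nu$, and the result is a schedule.

Reversing $\lhd$ and all schedules gives the mirror statements. ∎

### A.4 Proof of Lemma 4

By (L1), no happens-before edge leads to a higher level. By (L2), the messages to be run in $v_j$ are exactly those posted in $v_{j+1}$. So $v_n\cdots v_0$ is an execution precisely when:

- **(E1)** each $v_j$ with $j\ge1$ respects happens-before;
- **(E2)** the messages of each $v_j$ run one at a time, in the order of their posts in $v_{j+1}$.

Take an execution with trace $G$ and sort its events in $K$ stably by decreasing level. Then run the pending messages and the normal threads to completion. This satisfies both conditions, so a $\lambda$-execution exists.

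*From schedules to executions.* Condition (E1) follows from the definition of $\lhd$. Messages of one level are tasks of equal rank, so their intervals are disjoint. Since a message begins and ends with a local event, the images of its posts lie in its interval. Hence messages do not overlap in $v_j$. They run in the order of their posts because $\varphi$ sends each post to the first step of its message. This gives (E2).

*From executions to schedules.* Given a $\lambda$-execution, we construct sequences $w_0,\dots,w_n$. Obtain $w_0$ from $v_0$ by placing the unused steps of each message directly after its last event, and those of the normal threads at the end.

To obtain $w_j$ from $w_{j-1}$, insert each non-post event $x$ of $v_j$ directly before $\varphi(s)$, where $s$ is the next post after $x$ in $v_j$. If there is no such post, insert $x$ at the end. Events inserted at the same place keep their order. By (E2), the images of $v_j$ now occur in the order of $v_j$.

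Each insertion occurs at the end or directly before a task of rank $2j-1$, and no task of $w_{j-1}$ has a higher rank. So no earlier task is open at an insertion point. The new tasks of rank $2j+1$ do not overlap, and all other steps have lower rank. Thus $w_n$, enclosed by $\bot$ and $\top$, is a schedule that translates to the given execution. In particular, $\lhd$ is acyclic.

*Traces.* On either side, the trace determines and is determined by the actions of level 0 and the order of conflicts among them. Finally, a $\lambda$-execution consists of the complete runs of a fixed set of processes: the normal threads, the messages in $K$, and the pending messages. Any trace of the program that contains its trace therefore determines it. ∎

## B Proofs of Complexity Results

### B.1 Proof of Theorem 3

Betweenness is NP-complete [14]. Its input is a finite set and a list of triples $(a,b,c)$ of distinct elements. It asks for a linear order in which $b$ lies between $a$ and $c$ for every triple.

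A triple forbids "$a<b$ and $c<b$" and also "$b<a$ and $b<c$". Hence the following problem is NP-hard. Given *tokens* $1,\dots,q$ and quadruples $(a_i,b_i,c_i,d_i)$ for $1\le i\le m$, with $a_i\ne b_i$ and $c_i\neq d_i$, decide whether there is a *good* order: one in which no $i$ has both $a_i<b_i$ and $c_i<d_i$.

**Construction for (a).** The handlers are $h_1$ and $h_2$. Token $t$ has messages $t^0,\dots,t^{2q+m+2}$, each of which posts the next. All go to $h_1$, except that $t^{2t-1}$ goes to $h_2$. The normal thread posts $1^0,\dots,q^0$. In addition, for each $i$:

- $a_i^{2q+i}$ posts $\alpha_i$ to $h_1$, and $b_i^{2q+i}$ posts $\beta_i$ to $h_1$;
- $c_i^{2q+i}$ posts $\gamma_i$ to $h_2$, and $d_i^{2q+i}$ posts $\delta_i$ to $h_2$.

These messages form two *relays*,
$$\beta_1,\gamma_1,\dots,\beta_m,\gamma_m\qquad\text{and}\qquad\delta_1,\alpha_1,\dots,\delta_m,\alpha_m.$$
Each relay has its own variables $x_1,\dots,x_{2m}$, initially 0. Its first member writes 1 to $x_1$. Its $j$-th member, for $j>1$, reads $x_{j-1}$ and writes 1 to $x_j$ only if it read 1. The message $1^{2q+m+2}$ reads the last variable of each relay and asserts that they are not both 1.

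**Number of traces.** All posts are unconditional. Each variable has one read and at most one write. In a relay, consider the read of least index that returns 0. Reads of smaller index follow their writes, this read precedes its write, and variables of larger index are never written. The index of this read, or its absence, thus fixes all accesses and conflicts of the relay. Hence $N\le(2m+1)^2$.

**A violation gives a good order.** Order the tokens as $h_1$ runs the messages $t^{2q}$. By FIFO, all later generations run in the same order.

Suppose $a_i<b_i$ and $c_i<d_i$. Then $\alpha_i$ ends before $\beta_i$ starts, and $\gamma_i$ ends before $\delta_i$ starts. In a violating execution every read returns 1. So the write of $\beta_i$ precedes the read of $\gamma_i$, and the write of $\delta_i$ precedes the read of $\alpha_i$. These four precedences form a cycle, which is impossible.

**A good order gives a violation.** We run whole messages one at a time, in rounds. Round $k$ runs the messages $t^k$, and round $2q+i+1$ also runs $\alpha_i,\beta_i,\gamma_i,\delta_i$.

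In round $2t-1$, token $t$ is alone on $h_2$. It can run at any position among the other tokens, whose relative order is unchanged. The first $2q$ rounds can therefore perform an insertion sort into the good order.

In round $2q+i+1$, the messages $\gamma_i$ and $\delta_i$ are at the front of the queue of $h_2$.

- If $b_i<a_i$, run both, in queue order, directly after $\beta_i$.
- Otherwise $d_i<c_i$. Run $\delta_i$ directly before $\alpha_i$, and $\gamma_i$ directly after $\beta_i$.

Both relays run in order, so the assertion fails. This proves (a).

**Part (b).** Let one handler serve both queues. Every execution is also an execution of (a), and the violating execution just constructed has no overlapping messages. The same proof applies.

**Part (c).** Let member $j$ of a relay read a variable $\mathit{go}_j$ and write the value to $\mathit{done}_j$. Give each relay a normal thread. For $j=1,\dots,2m$, this thread sets $\mathit{go}_j$ to 1, reads $\mathit{done}_j$, and stops if it read 0. Replace the old final test as follows: if the first thread never stops, it sets $z$ to 1, and if the second never stops, it reads $z$ and asserts that it is 0.

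A thread can succeed only if each member writes before the next one reads, and it can succeed when the members run in order. So both directions of the reduction persist.

A thread can stop at member $j$ in three ways. If the member reads $\mathit{go}_j$ too early, its write comes before or after the thread's read. If it reads $\mathit{go}_j$ in time, its write comes after that read. Later members have no conflicts. Hence $N\le(6m+1)^2+1$.

**Part (d).** Make $h_2$ a multiset handler, and post $\gamma_i,\delta_i$ to $h_1$ instead. Let $1^{2q+i}$ post two messages $\sigma_i,\tau_i$ to $h_2$. Their codes have halves $\sigma_i',\sigma_i''$ and $\tau_i',\tau_i''$, each of which acts as a relay member. Use four relays, obtained by concatenating over $i$ each of the pairs
$$(\sigma_i',\alpha_i),\qquad(\beta_i,\tau_i''),\qquad(\tau_i',\gamma_i),\qquad(\delta_i,\sigma_i'').$$
The assertion fails if all four succeed. As before, $N\le(2m+1)^4$.

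If $a_i<b_i$ and $c_i<d_i$, success makes each of $\sigma_i,\tau_i$ start before the other ends. This is impossible on one handler.

Conversely, suppose $b_i<a_i$. Run $\tau_i'$ at the start of the round, $\tau_i''$ and $\sigma_i'$ directly after $\beta_i$, and $\sigma_i''$ at the end of the round. All four pairs run in order. The case $d_i<c_i$ is symmetric. ∎

### B.2 Proof of Theorem 4

*One handler.* Close the graph under transitivity and the following rule: if an event of a message $p'$ precedes an event of another message $p$, then the post of $p'$ precedes the post of $p$. The queue discipline implies this rule, so a cycle proves inconsistency.

If there is no cycle, list the events greedily, each after its predecessors. Whenever a minimal unlisted event belongs to a normal thread, append it. Otherwise, let $p$ be the earliest posted unfinished message and $x$ its next event. Choose a minimal unlisted $y$ that precedes or equals $x$. It belongs to a message $p'$. If $p'\neq p$, the rule makes $p'$ an unfinished message posted before $p$, a contradiction. Hence $y=x$, and the queue discipline allows us to append it.

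*Two handlers.* A topological order is a polynomial certificate. For hardness, take the program for Theorem 3(a) and the graph in which every read follows its write. This graph is acyclic, and it is consistent exactly when a good order exists.

In [3], normal threads count as handlers and each handler has an initial message. Our normal thread can serve as the initial message of $h_1$, so two handlers suffice under that convention too. ∎

## C Proof of Correctness and Optimality

### C.1 Default Completions

Let $u$ be a nonempty prefix of a schedule. Let $T_1,\dots,T_k$ be the tasks open after $u$, by increasing rank. They finish in this order in every schedule that extends $u$. Define
$$D(u)=u\,L_1\cdots L_k,$$
where $L_i$ lists the steps of $\mathrm{cl}(T_i)$ not listed earlier, in the order of $\rho$. The closure of $\{\bot,\top\}$ is $S$, so $D(u)$ lists every step and $D(\bot)=\rho$. By Lemma 3(a), $L_i$ ends with the last step of $T_i$.

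**Lemma 5.** $D(u)$ is a schedule, and $\nu(D(u))\le\nu(v)$ for every schedule $v$ with prefix $u$.

*Proof.* The sequence $D(u)$ extends $\lhd$, since $u$ and the closures are downward closed. For both claims, it suffices to show that if $x$ lies inside $T$ in $D(u)$, then it does so in $v$. This is clear when $x\in u$. Otherwise there are two cases.

Suppose $T=T_i$. Then $x\in L_j$ for some $j\le i$. By Lemma 3(a), $x$ occurs in $v$ no later than the end of $T_j$. As it occurs after $u$, it lies inside $T_i$.

Suppose $T$ is disjoint from $u$, and let $L_i$ be the first block that meets $T$. By Lemma 3(a), a step of $T$ lies inside $T_i$ in $v$. So $T$ has lower rank than $T_i$, and $T\subseteq L_i$. Hence $x$ lies inside $T$ in $\rho$, and (R) applies. ∎

### C.2 Proof of Theorem 1

We first record what lines 2–4 of Algorithm 1 achieve.

**Lemma 6.** Consider a triple $(G,\pi,A)$ and its configuration $C$.

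(a) In every produced schedule, the steps of $A$ and all steps before $g$ produce their events in $C$.

(b) Let $w$ be a schedule that respects the happens-before order of $C$. Suppose $w$ has a prefix $t$ with $\mathrm{st}(A)\subseteq t\subseteq\mathrm{st}(C)$, and $g$ belongs to $t$ or directly follows it. Then some produced schedule has the same event at $g$ as $w$.

*Proof.* By the constraints in $\Gamma$, the steps in (a) lie in a prefix contained in $\mathrm{st}(C)$. Apply Lemma 1.

For (b), the hypotheses imply that $w$ extends $\Gamma$. If $g\in\mathrm{st}(C)$, then by Lemma 1 every schedule extending $\Gamma$ produces the event of $C$ at $g$. Otherwise $g$ directly follows $t$, so $w$ also satisfies the constraints added in line 4. The event at $g$ is then determined by $A$ and $B'$, and line 4 produces a schedule with the same $B'$ as $w$. ∎

**A minimal missing schedule.** Let $\ell(w)$ be the length of the shortest nonempty prefix whose default completion is $w$. Suppose that some trace is missing from $\mathcal K$ at termination. Among all schedules with missing traces, choose $w$ with $(\nu(w),\ell(w))$ lexicographically least. Let $H$ be its trace.

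Every schedule extending the happens-before order of $H$ has trace $H$. By minimality and Lemma 3(b),
$$\text{the interval of each task }T\text{ in }w\text{ is contained in }\mathrm{cl}_H(T).\tag{1}$$

Since $w\neq\rho$, we can write
$$w=D(uf)=u\,f\,L_1\cdots L_k,$$
where $u$ is nonempty and $|uf|=\ell(w)$. Here $f\neq\top$, since otherwise $D(u)=w$. Let $T_1,\dots,T_k$ be the tasks open after $uf$, and let $M=M(f)$. By the mirror image of Lemma 3(a), $M$ is disjoint from $u$.

**A known neighbor.** We claim that there is a schedule $w^-$ such that
$$w^-\text{ has prefix }u,\text{ has a trace }G\in\mathcal K,\text{ and orders }S\setminus M\text{ as }w\text{ does.}\tag{2}$$

*Case 1: $f$ is the first step of a task $T$ whose interval $J$ in $w$ differs from $U(T)$.* Then $T=T_1$ and $J=fL_1\subseteq\mathrm{cl}(T)$. The mirror image of Lemma 3(b) moves exactly the nonempty set $J\setminus M$ to just before $f$. Let $w^-$ be the result. It has smaller $\nu$, so its trace is known.

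*Case 2: otherwise.* Then the steps of $M$ directly follow $u$ in $w$. Let $w^-=D(u)$. By Lemma 5, $\nu(w^-)\le\nu(w)$. Also $\ell(w^-)\le|u|<\ell(w)$, so its trace is known.

After $u$ and $M$, the schedule $w$ completes the closures of the tasks open after $u$, by increasing rank and each in the order of $\rho$. This includes the case where $f$ ends a task, since the closure of that task then lies in $uf$. So deleting $M$ from $w$ and from $D(u)$ leaves the same sequence. This proves (2).

**Reconstructing $H$.** Put $T_0=\emptyset$. Consider the sequence of descriptors that starts with $(f)$ and continues, for $i=1,\dots,k$, with
$$(f,T_{i-1},T_i,g),\qquad g\text{ running through }\mathrm{cl}(T_i)\text{ in the order of }\rho.$$
For each $i$, the first such $g$ is $\bot$ and the last is the last step of $T_i$. We show by induction that, for every $\pi$ in this sequence, some trace of $\mathcal K$ contains $A_\pi(H)$. For $\pi=(f)$, the trace $G$ does, because $w$ and $w^-$ share the prefix $u$.

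Suppose the claim holds for $\pi$, and let $A=A_\pi(H)$. By (I), the algorithm processes $(G,\pi,A)$. We verify the hypotheses of Lemma 6(b).

First, $w$ respects the happens-before order of $C$. On $A$, this holds because $A\subseteq H$. Every other event of $C$ belongs to $G$ and its past avoids $M$, so (2) applies.

Second, $u\subseteq\mathrm{st}(C)$. The events of $u$ form a downward closed subset of both $G$ and $H$. They avoid $M$ and cannot clash with $A\subseteq H$.

Third, we choose $t$. For $\pi=(f)$, take $t=u$. For $\pi=(f,T_{i-1},T_i,g)$, take
$$t=u\,f\,L_1\cdots L_{i-1}\,L_i',$$
where $L_i'$ consists of the steps of $L_i$ that precede $g$ in $\rho$. Then $g$ belongs to $t$ or directly follows it.

The generators of $A$ lie in $t$; for $\mathrm{cl}_H(T_{i-1})$, this is Lemma 3(a). Hence $\mathrm{st}(A)\subseteq t$. Conversely, $f$ and the steps of $L_i'$ are generators of $A$. The blocks $L_1,\dots,L_{i-1}$ lie in the interval of $T_{i-1}$, so by (1) they lie in $\mathrm{cl}_H(T_{i-1})$. Thus
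$$t\subseteq u\cup\mathrm{st}(A)\subseteq\mathrm{st}(C).$$

By Lemma 6, the algorithm produces a schedule $w'$ whose trace contains $A$ and the event of $H$ at $g$, and hence the past of that event. These events form the next configuration in the sequence, unless $\pi=(f,T_{i-1},T_i,g)$ with $g$ the last step of $T_i$.

In that case, $g$ directly follows $t$. Let $X$ be the set of steps that occur no later than $g$ in both $w$ and $w'$. Each step of $X$ produces the same event in both schedules: we have shown this for $g$, and the other steps produce their events in $C$. So $X$ is downward closed in $H$. It contains $T_i$. It also contains every task of lower rank that it meets, since no such task is open at $g$ in either schedule. Therefore $\mathrm{cl}_H(T_i)\subseteq X$.

The trace of $w'$ thus contains ${\downarrow}(\{f\}\cup\mathrm{cl}_H(T_i))$. For $i<k$, this is the next configuration, which completes the induction. For $i=k$, it is all of $H$, contradicting $H\notin\mathcal K$.

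**Running time.** There are $O(|S|^4)$ descriptors. Fix $G$ and $\pi$. At most $N'$ configurations $A$ are processed with them. Schedules produced for different $A$ have different traces, by Lemma 6(a) and (I). Schedules produced for the same $A$ have different events at $g$. So at most $N'$ schedules are produced for $G$ and $\pi$, each at polynomial cost. Summing over $G$ and $\pi$ gives the bound. ∎

### C.3 Proof of Theorem 2

**The closest stored trace.** Suppose that the trace of a maximal execution $E$ is never stored. Let $P$ be the longest prefix of $E$ whose events lie in a single stored trace. Let $f$ be the next event of $E$, performed by the process $p$.

Every stored $G\supseteq P$ is the trace of a maximal execution, so it has an event $f_G$ with the same name as $f$. By determinism, $f_G$ is the same kind of action on the same variable. All accesses in $P$ that conflict with $f_G$ happen before it. Since $f_G\ne f$, some conflicting access outside $P$ must also happen before $f_G$. Call such an access an *obstacle*.

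Choose a stored $G\supseteq P$ with the fewest obstacles. Let $e$ be an obstacle, and let $\lambda$ and $K$ be defined by $(G,e)$. Note that $\lambda(f_G)=0$. We construct a $\lambda$-execution that contains $P$ and has fewer obstacles.

**Rounds.** Divide $E$ into rounds, beginning a new round whenever a message posted in the current round starts. By FIFO, each message runs entirely in the round after that of its post. Let $f$ lie in round $r$. For $x\in G$, put
$$\kappa(x)=\begin{cases}r-\mathrm{round}(x)&\text{if }x\in P,\\0&\text{otherwise.}\end{cases}$$

The function $\kappa$ satisfies (L1) because $P$ is a prefix of $E$, and (L3) because $e\notin P$. For (L2), consider a post $s$. If $\kappa(s)\ge2$, its message runs entirely within $P$, one round later. If $\kappa(s)\le1$, each event of its message lies in round $r$ or outside $P$. So (L2) holds, and the maximality of $\lambda$ gives $\kappa\le\lambda$.

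**Ordering $K$.** Call $x\in K$ *tight* if $\kappa(x)=\lambda(x)$. We use two facts.

- If $x$ happens before a tight event $y$ of the same level, then $x$ is tight. Indeed, $\kappa(x)\ge\kappa(y)=\lambda(y)=\lambda(x)$.
- An event of a message of positive level is tight exactly when the post of that message is tight. This follows from (L2) for $\kappa$ and $\lambda$.

For $j\ge1$, let $v_j$ list first the tight events of level $j$ in the order of $E$. Let it then list the other events of level $j$ in the order of a fixed execution with trace $G$. The first fact gives (E1), and the second gives (E2) for the positive levels. Thus $v_n\cdots v_1$ is an execution. After it, the queue begins with the pending messages whose posts are tight, in the order of $E$.

**Appending the rest of $P$.** Continue with $P\setminus K$ in the order of $E$. We check the queue discipline. A message with an event in $P\setminus K$ has $\lambda=\kappa=0$, so it runs in round $r$. Its post $s$ satisfies $1=\kappa(s)\le\lambda(s)\le1$, so the message is pending and its post is tight. Every message ahead of it in the queue was posted earlier in $E$. Such a message finishes earlier in $P$, and its events lie in $P\setminus K$.

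The set $K\cup P$ is downward closed in $G$, and we have listed it in an order that respects happens-before. So we have an execution with exactly these events.

The process $p$ can now take its next step. If $p$ is a message, it has started in $P$ because $f$ is an access, and it has level 0, so it is the running message. Let $f'$ be the resulting event.

Every conflicting access before $f'$ lies in $K\cup P$. This set is downward closed in $G$ and does not contain $f_G$, so each such access happens before $f_G$ in $G$. The obstacle $e$ is not among them, since $e\notin K\cup P$.

As no action blocks, we can complete this sequence to a $\lambda$-execution. By Theorem 1 and Lemma 4, FIFO-DPOR stores a trace containing it. That trace contains $P$ and has fewer obstacles than $G$, a contradiction. Hence every trace is stored.

**Optimality.** If a replay needs an unrecorded behavior, the execution has a trace that is not yet stored. If the replay succeeds, we test directly whether its trace is stored. Every actual run therefore yields a new trace, and every new trace is run once.

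**Time and space.** There are at most $nN$ pairs $(G,e)$. Each system $\mathcal S(G,e)$ has $O(n^2)$ steps and, by Lemma 4, at most $N$ traces. By Theorem 1, each call takes time $N^2\,\mathrm{poly}(n)$. Traces, selected configurations and process behaviors are kept in search trees, with $\mathrm{poly}(n)$ time per lookup and total size $N\,\mathrm{poly}(n)$. The triples of Algorithm 1 can be generated from these lists without being stored. ∎
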